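\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\hy}{\widehat{Y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\unit}{unit}

\title{An Optimal Stochastic Algorithm for Fair Risk Minimization\\ without Strong Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalizing the exponential R\'enyi mutual information (ERMI) between predictions and sensitive attributes allows fair classifiers to be trained with small minibatches. The FERMI algorithm of Lowy et al.\ finds an $\eps$-stationary point of this objective with $O(\eps^{-5})$ stochastic gradients, provided that every class is predicted with probability at least $\mu>0$ at every iterate. The best general min-max solvers need $O(\kappa^{3/2}\eps^{-3})$ gradients, where the condition number $\kappa$ diverges as $\mu\to0$, or $O(\eps^{-6})$ when no such $\mu$ is available. We show that \emph{the complexity does not depend on $\mu$}. Our algorithm needs $O(\eps^{-3})$ stochastic gradients, even with minibatches of size one and class probabilities that vanish. On $N$ data points, a variant needs $O(N+\sqrt N\eps^{-2})$. A matching lower bound shows that the complexity in $\eps$ and $N$ is $\Theta(\eps^{-2}\min\{\eps^{-1},\sqrt N\})$. We also give a non-asymptotic population guarantee, and an $\widetilde O(\eps^{-3})$ rate for the Shannon mutual information regularizer. The main tool is a variance-reduced estimator with nonnegative increments, whose error shrinks with the probability that it tracks.
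\end{abstract}

\section{Introduction}

A classifier trained only for accuracy may treat demographic groups very differently. Group fairness criteria limit such differences. Demographic parity asks for independence between the prediction $\hy$ and the sensitive attribute $S$ \citep{dwork}. Equalized odds and equal opportunity ask for independence given the true label \citep{hardt}. In-processing methods pursue these criteria by adding a measure of dependence to the training loss. Such a measure is not an average over examples, so its minibatch gradients are biased. This paper determines how many stochastic gradients are needed to optimize one widely used objective of this kind.

\medskip\noindent\textbf{Measuring fairness violation.}
We measure dependence by ERMI, the $\chi^2$-divergence of the law of $(\hy,S)$ from the product of its marginals \citep{mary}. \citet{lowy} wrote ERMI as the maximum of an expectation and applied stochastic gradient descent ascent \citep{lin}. Their main theorem gives $O(\eps^{-5})$ gradient evaluations for any batch size. It assumes that all predicted class probabilities stay above some $\mu>0$, which makes the inner problem strongly concave with a condition number $\kappa$ of order at least $1/\mu$. The number $\mu$ depends on the trajectory and is not known in advance. For a softmax model it can be exponentially small in the distance traveled. Without the assumption their bound is $O(\eps^{-8})$.

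\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
Reference & Free of $\mu$ & Bound independent of $N$ & Finite-sum bound\\
\midrule
\textbf{This work} & yes & $\eps^{-3}$ & $N+\sqrt N\eps^{-2}$\\
\midrule
\citet[Theorem 1]{lowy} & no & $\kappa^3\eps^{-5}$ & \\
\citet{luo} & no & $\kappa^3\eps^{-3}$ & \\
\citet{spde}$^*$ & no & $\kappa^{3/2}\eps^{-3}$ & \\
\citet{zhou} & no & & $N+\min\{\sqrt N\kappa,N^{3/4}\sqrt\kappa\}\eps^{-2}$\\
\citet[Remark 1]{lowy}$^*$ & yes & $\eps^{-8}$ & \\
\citet{sapd}$^*$ & yes & $\eps^{-6}$ & \\
\citet{wu}$^*$ & yes & & $N+\min\{\sqrt N\eps^{-3}+\eps^{-6},N^{3/4}\eps^{-3}\}$\\
\bottomrule
\end{tabular}
\caption{Gradient complexity of ERMI-regularized learning. Rows other than ours and those of Lowy et al.\ are general min-max rates, with logarithms omitted. $^*$Stationarity is measured through the Moreau envelope; our bounds control the gradient of the objective itself.}
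\label{tab}
\end{table}

\medskip\noindent\textbf{Related work \& contributions.}
\citet{fferm} extended the min-max approach to $f$-divergences, including Shannon mutual information, at rate $O(\eps^{-8})$, or $O(\eps^{-6})$ with nested loops. Faster rates for ERMI follow from general min-max solvers (Table~\ref{tab}). For fixed $\mu$, the exponent $3$ is attainable by variance reduction \citep{luo,huang}, as Lowy et al.\ already noted. The dependence on $\mu$ cannot be removed in that generality. Zero-respecting methods need $\Omega(\kappa^{3/2}\eps^{-3})$ gradients on strongly concave problems \citep{zwy} and $\Omega(\eps^{-6})$ on concave ones \citep{song}, even with variance reduction. Compositional methods \citep{zx} meet the same obstacle, because the outer function in ERMI has unbounded curvature as a class probability tends to zero.

By using the structure of ERMI, we obtain the following results.
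\begin{enumerate}
\item We give an algorithm with complexity $O(\eps^{-3})$, or $O(N+\sqrt N\eps^{-2})$ on a finite data set, \emph{with no assumption on the predicted class probabilities} (Theorem~\ref{thm:main}). It covers all three fairness notions above.
\item We show that one pass over $O(\eps^{-3})$ samples yields an $\eps$-stationary point of the population objective (Theorem~\ref{thm:pop}). The corresponding theorem of \citet{lowy} holds beyond an unspecified sample size.
\item We prove that our rates are optimal in $\eps$ and $N$ among all randomized algorithms, even when the loss is known and convex (Theorem~\ref{thm:lower}).
\item For the Shannon mutual information regularizer, we improve the rate from $O(\eps^{-6})$ to $\widetilde O(\eps^{-3})$ (Corollary~\ref{cor:mi}).
\end{enumerate}
Our primal update is a normalized step along the SARAH/SPIDER or STORM estimator \citep{sarah,spider,storm}, and its analysis is standard. The new ingredients are on the dual side: the estimator \eqref{eq:est} and the ascent step built on it.

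\section{Fair Risk Minimization with Vanishing Class Probabilities}

Let $z=(x,s,y)\sim\DD$ consist of features, a sensitive attribute $s\in[k]$ and a label $y\in[m]$. The law $\DD$ is either the uniform distribution on $N$ given examples (the \emph{empirical} problem) or an unknown distribution (the \emph{population} problem). We write $\E_z$ for the expectation over $z\sim\DD$ with everything else held fixed. A model with parameter $\theta\in\R^d$ predicts $\hy=j$ with probability $\FF_j(\theta,x)$. For $\lambda>0$ and $\LL(\theta)=\E_z\ell(\theta,z)$, the objective is
\begin{equation}\label{eq:obj}
\Phi(\theta)=\LL(\theta)+\lambda D_R(\hy;S),\qquad
D_R(\hy;S)=\sum_{j\in[m]}\sum_{r\in[k]}\frac{p_{\hy,S}(j,r)^2}{p_{\hy}(j)\,p_S(r)}-1 .
\end{equation}
We use the convention $0/0=0$ throughout. A random point $\hat\theta$ is \emph{$\eps$-stationary} if $\E\|\nabla\Phi(\hat\theta)\|\le\eps$. A function is \emph{$b$-smooth} if its gradient is $b$-Lipschitz. One \emph{evaluation} at a pair $(\theta,z)$ computes $\FF(\theta,x)$ and one linear combination of $\nabla\ell,\nabla\FF_1,\dots,\nabla\FF_m$. This is one forward and one backward pass.

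\begin{assumption}\label{ass}
\begin{enumerate}
\item[(a)] $\LL(\theta_0)-\inf\LL\le\Delta$ and $\nabla\LL=\E_z\nabla\ell$. For all $\theta,\theta'$,
\[\E_z\|\nabla\ell(\theta,z)-\nabla\LL(\theta)\|^2\le\sigma^2,\qquad
\E_z\|\nabla\ell(\theta,z)-\nabla\ell(\theta',z)\|^2\le\beta^2\|\theta-\theta'\|^2.\]
\item[(b)] Every $\FF_j(\cdot,x):\R^d\to[0,1]$ is $b$-smooth, where $b>0$.
\item[(c)] $p_S(r)\ge p>0$ for all $r\in[k]$.
\end{enumerate}
\end{assumption}

These conditions follow from those of \citet{lowy}. Their further condition $p_{\hy}(j)\ge\mu$ is dropped.

It is convenient to work with a slightly more general problem. Let $\WW$ be the Euclidean ball of radius $1/2$ about the origin. For each $j$ in a finite set $J$ of \emph{cells}, let $F_j(\theta,z)\in[0,1]$ be $b$-smooth in $\theta$, and let $\phi_j(z)\in\WW$. For $\nu>0$, set
\begin{equation}\label{eq:P}
\Phi(\theta)=\LL(\theta)-\nu\sum_{j\in J}V_j(\theta),\qquad
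V_j(\theta)=\min_{w\in\WW}\E_z\big[F_j(\theta,z)\|w-\phi_j(z)\|^2\big],\qquad \Lambda=\nu|J|.
\tag{P}
\end{equation}
With $q_j=\E_zF_j$ and $u_j=\E_z[F_j\phi_j]$, the minimum is attained at $\pi_j=u_j/q_j\in\WW$.

\begin{proposition}\label{prop:form}
Up to an additive constant, \eqref{eq:obj} is the instance of \eqref{eq:P} with $J=[m]$, $F_j=\FF_j$, $\phi_j(z)=\frac12\sqrt{p/p_S(s)}\,\mathbf e_s\in\R^k$ and $\nu=4\lambda/p$. In particular, $\Lambda=4\lambda m/p$.
\end{proposition}
\begin{proof}
We have $V_j=\E_z[F_j\|\phi_j\|^2]-\|u_j\|^2/q_j$. The first terms sum to $pk/4$, and $\|u_j\|^2=\frac p4\sum_rp_{\hy,S}(j,r)^2/p_S(r)$. Hence $\sum_jV_j=\frac p4(k-1-D_R)$.
\end{proof}

This is the variational formula of \citet{lowy} with the square completed. See \citet{calmon} for the connection between $\chi^2$-information and least-squares estimation.

\begin{remark}[Other fairness notions]\label{rem:eo}
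For equalized odds and equal opportunity, the regularizer is $\sum_{y'\in\mathcal A}\mathbb P(Y=y'\mid Y\in\mathcal A)\,D_R(\hy;S\mid Y=y')$ for a set $\mathcal A$ of labels. Let $p$ be a lower bound on $p_{S|Y}(r|y')$ for $y'\in\mathcal A$. The same calculation, given $Y=y'$, yields \eqref{eq:P} with $J=[m]\times\mathcal A$, $F_{j,y'}=\FF_j\ind\{y=y'\}$, $\phi_{j,y'}=\frac12\sqrt{p/p_{S|Y}(s|y')}\,\mathbf e_s$ and $\nu=4\lambda/(p\,\mathbb P(Y\in\mathcal A))$.
\end{remark}

The curvature of the $j$th inner problem is proportional to $q_j$, so the dual variable of a rare class is hard to learn. However, it also has little influence on the primal gradient, because a nonnegative smooth function has a small gradient wherever it is small \citep{glaeser,srebro}. The two effects cancel if the dual error is measured by
\[
e_j(\theta,w)=\sqrt{q_j(\theta)}\,\|w-\pi_j(\theta)\| .
\]
Write $G_j(\theta,w,z)=\|w-\phi_j(z)\|^2\,\nabla F_j(\theta,z)$. The next result is proved in Appendix~\ref{app:reg}.

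\begin{proposition}\label{prop:smooth}
For each cell $j$ and each $w\in\WW$:
\begin{enumerate}
\item[(a)] $e_j(\cdot,w)$ is $3\sqrt b$-Lipschitz.
\item[(b)] $V_j$ is differentiable and $13b$-smooth on $\R^d$, with $\nabla V_j(\theta)=\E_zG_j(\theta,\pi_j(\theta),z)$.
\item[(c)] $\|\E_zG_j(\theta,w,z)-\nabla V_j(\theta)\|\le4\sqrt b\,e_j(\theta,w)$.
\end{enumerate}
\end{proposition}

\subsection{An Optimal Stochastic Algorithm for Fair Empirical Risk Minimization}

To make $e_j$ of order $\eps$, we want to know $(q_j,u_j)$ to within $\eps\sqrt{q_j}$. A fresh batch of size $\eps^{-2}$ achieves this, but drawing one at each of $\eps^{-2}$ steps costs $\eps^{-4}$. The usual recursive estimators are cheaper, but their guarantee is an absolute error of $\eps$. Noise collected while a class was common remains after the class has become rare.

We remove this noise by discounting the past \emph{additively, on the square-root scale}. Suppose the steps have length at most $\eta$, and put $\delta=\sqrt b\,\eta$. Then $\sqrt{F_j(\theta_t,z)}$ changes by at most $\delta$ per step (Lemma~\ref{lem:basic}). Let $\hE_\tau$ denote the average over the batch of iteration $\tau$. Some iterations are designated as \emph{anchors}, and $t_0$ denotes the last anchor not exceeding $t$. Set $K^j_{t,t_0-1}=0$ and, for $t_0\le\tau\le t$, define
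\begin{equation}\label{eq:est}
K^j_{t,\tau}(z)=\Big(\sqrt{F_j(\theta_\tau,z)}-(t-\tau)\delta\Big)_+^2,\qquad
(\hat q_{t,j},\hat u_{t,j})=\sum_{\tau=t_0}^t\hE_\tau\Big[\big(K^j_{t,\tau}-K^j_{t,\tau-1}\big)\,(1,\phi_j)\Big].
\end{equation}
Whatever the trajectory, $K^j_{t,\tau}(z)$ is \emph{nondecreasing} in $\tau$ and ends at $F_j(\theta_t,z)$. Every past increment is therefore nonnegative and is controlled by the current prediction. Lemma~\ref{lem:est} turns this into the required error bound.

Algorithm~\ref{alg} has two modes. Both use a batch size $B$, an anchor size $M$, and $n=\lceil M/B\rceil$.
\begin{itemize}
\item \emph{Streaming.} The only anchor is $t=0$, and its batch consists of $M$ independent samples. The momentum parameter is $a=1/n$.
\item \emph{Refresh} (empirical problem only). The anchors are the multiples of $n$, and their batch is the whole data set. Here $M=N$ and $a=0$.
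\end{itemize}
An anchor batch is evaluated at a single point, so it can be processed $B$ samples at a time. We write $\unit(v)=v/\|v\|$, with $\unit(0)=0$, and $\Pi_\WW$ for the projection onto $\WW$.

\begin{algorithm}[h]
\caption{Root-FERMI}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\theta_0$, a mode, sizes $B$ and $M$, step $\eta$, damping $\gamma$, horizon $T$. Set $\delta=\sqrt b\,\eta$ and $w_{0,j}=0$.
\For{$t=0,\dots,T-1$}
\State Let $g_t(z)=\nabla\ell(\theta_t,z)-\nu\sum_jG_j(\theta_t,w_{t,j},z)$.
\If{$t$ is an anchor}
\State Take the anchor batch and set $v_t=\hE_tg_t$.
\Else
\State Draw $B$ independent samples from $\DD$ and set $v_t=\hE_tg_t+(1-a)(v_{t-1}-\hE_tg_{t-1})$.
\EndIf
\State $\theta_{t+1}=\theta_t-\eta\unit(v_t)$.
\State $w_{t+1,j}=\Pi_\WW\Big(w_{t,j}+\dfrac{6\delta}{\sqrt{\hat q_{t,j}}+\gamma}\unit(\hat u_{t,j}-\hat q_{t,j}w_{t,j})\Big)$ for each $j$, using \eqref{eq:est}.
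\EndFor
\State \textbf{Return} $\hat\theta$, drawn uniformly from $\theta_0,\dots,\theta_{T-1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Informal statement]\label{thm:main}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} finds an $\eps$-stationary point of the empirical objective \eqref{eq:obj} using
\begin{enumerate}
\item[(i)] $O(\eps^{-3})$ evaluations in streaming mode, for any batch size $1\le B=O(1/\eps)$;
\item[(ii)] $O(N+\sqrt N\eps^{-2})$ evaluations in refresh mode, for any batch size $1\le B\le\sqrt N$.
\end{enumerate}
A larger batch size adds $O(B\eps^{-2})$. The constants are polynomial in $\Delta,\sigma,\beta,b$ and $\lambda m/p$. They do not depend on $d$ or on the predicted class probabilities.
\end{theorem}

The precise statement is Theorem~\ref{thm:precise} in Appendix~\ref{app:main}. It holds for every instance of \eqref{eq:P}, including those of Remark~\ref{rem:eo}.

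\begin{remark}[Cost of the estimator]\label{rem:cost}
Computing \eqref{eq:est} requires no further evaluations. For each cell, a sample contributes at most two terms proportional to $(c-t\delta)_+^2(1,\phi_j(z))$, where $c$ is fixed when the sample is drawn. Each term is quadratic in $t$ until a known time, and zero afterwards. It suffices to keep the three coefficients of the sum and to delete terms as they expire. For ERMI this takes $O(m)$ amortized operations per sample and $O(mk)$ per iteration. In cases (i) and (ii) the unexpired terms occupy $O(m\eps^{-2})$ and $O(mN)$ scalars, respectively. Only $O(1)$ vectors in $\R^d$ are stored.
\end{remark}

\subsection{Non-asymptotic Convergence for the Population Objective}

In the population problem, the features $\phi_j$ involve the unknown $p_S$. We estimate $p_S$ by the frequencies $\hat p_r$ in $n_0$ preliminary samples. We then use $\tilde p_r=\max\{\hat p_r,p\}$ in place of $p_S(r)$ in Proposition~\ref{prop:form}.

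\begin{theorem}\label{thm:pop}
Let Assumption~\ref{ass} hold, and let $\Lambda=4\lambda m/p$ and $n_0=\lceil4\Lambda^2bk/(p\eps^2)\rceil$. Run Algorithm~\ref{alg} in streaming mode with the estimated features and with the parameters of Theorem~\ref{thm:precise} for accuracy $\eps/2$. Then the output is an $\eps$-stationary point of the population objective \eqref{eq:obj}. For $B=O(1/\eps)$, the procedure makes a single pass over $O(\eps^{-3})$ independent samples.
\end{theorem}

\subsection{A Matching Lower Bound}

For the lower bound we allow a stronger oracle. A query names any $\theta$ and any example, and returns the values and gradients of $\ell$ and of all $\FF_j$. The algorithm may be randomized and adaptive, and it knows all sensitive attributes.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\lambda,b>0$, $N\ge2$ and $0<\eps\le c\lambda\sqrt b$. For every algorithm that makes at most
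\[
c\,\frac{\lambda^2b}{\eps^2}\min\Big\{\sqrt N,\frac{\lambda\sqrt b}{\eps}\Big\}
\]
queries, there is an empirical problem with $N$ examples and $m=k=2$ on which $\E\|\nabla\Phi(\hat\theta)\|>\eps$. The problem satisfies Assumption~\ref{ass} with $\theta_0=0$, $\Delta=\sigma=0$, $\beta=\lambda b$ and $p=1/4$. All predicted probabilities lie in $[1/4,3/4]$. The loss is a known, convex, $\lambda\sqrt b$-Lipschitz function of $\theta$ alone.
\end{theorem}

On this class $\Lambda=32\lambda$, and the better mode in Theorem~\ref{thm:precise}, with $B=1$, matches the bound up to an absolute constant. The hard instances also satisfy all assumptions of \citet{lowy}, with $\mu=1/4$. Thus assuming a lower bound on the class probabilities does not improve the worst-case rate. The proof, in Appendix~\ref{app:lower}, adapts the dense hiding technique of \citet{peng} so that all the difficulty lies in the regularizer.

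\subsection{Beyond ERMI: Shannon Mutual Information}

Relative entropy is an integral of $\chi^2$-type divergences \citep[see][]{nishiyama}. Appendix~\ref{app:mi} uses such a representation to reduce the Shannon regularizer to \eqref{eq:P}.

\begin{corollary}\label{cor:mi}
Under Assumption~\ref{ass}(a) and (b), the function $\LL+\lambda I(\hy;S)$ is differentiable. With batch size one, an $\eps$-stationary point can be found in $O(\eps^{-3}\log^3(1/\eps))$ evaluations. For the empirical problem, $O(N+\sqrt N\eps^{-2}\log^2(1/\eps))$ evaluations also suffice. No lower bound on $p_{\hy}$ or on $p_S$ is needed.
\end{corollary}

\section{Discussion and Concluding Remarks}

When class probabilities may vanish, the min-max form of the ERMI objective loses strong concavity. Its complexity in $\eps$ and $N$ is nevertheless that of ordinary smooth nonconvex minimization. The reason is that one quantity, $\sqrt{q_j}$, governs the sensitivity of the primal gradient, the attainable estimation error, and the safe length of a dual step.

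Two questions remain open. The leading term of our streaming bound is cubic in $m/p$, and Theorem~\ref{thm:lower} says nothing about this dependence. We also do not know whether the optimal rate can be reached with only $O(d+mk)$ memory.

\section*{Broader Impact and Limitations}

Rare outcomes can matter a great deal in fairness applications, and the guarantees here do not deteriorate when such outcomes occur. They certify stationarity, which need not imply a small fairness violation. Rare \emph{groups} still affect the ERMI bounds through $p$. The algorithm needs upper bounds on the problem constants and more scalar memory than FERMI. The numerical constants have not been optimized, and we report no experiments.

\appendix
\section*{Appendix}
\noindent\textbf{Contents}\\
Section~\ref{app:reg}: Properties of the regularizer\\
Section~\ref{app:main}: Precise statement and proofs of the upper bounds\\
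Section~\ref{app:lower}: Proof of the lower bound\\
Section~\ref{app:mi}: Proof for Shannon mutual information

\section{Properties of the Regularizer}\label{app:reg}

Fix a cell and drop its index. For a function $f$ of $z$, write $\|f\|_\DD=(\E_z\|f\|^2)^{1/2}$. Recall that $\WW$ has diameter one.

\begin{lemma}\label{lem:basic}
We have $\|\nabla F\|\le2\sqrt{bF}$, and $\sqrt{F(\cdot,z)}$ is $\sqrt b$-Lipschitz. For $w,w'\in\WW$, the map $G(\cdot,w,z)$ is $b$-Lipschitz and bounded by $2\sqrt b$, and
\begin{equation}\label{eq:Gw}
\|G(\theta,w,\cdot)-G(\theta,w',\cdot)\|_\DD\le4\sqrt{b\,q(\theta)}\,\|w-w'\|.
\end{equation}
\end{lemma}
\begin{proof}
Smoothness gives $0\le F(\theta-\nabla F/b,z)\le F-\|\nabla F\|^2/(2b)$, which is Glaeser's inequality and implies the first claim. Hence $\sqrt{F+\iota}$ has gradient norm at most $\sqrt b$ for every $\iota>0$, and letting $\iota\to0$ gives the second claim. The claims on $G$ follow from $\|w-\phi\|\le1$ and $\big|\|w-\phi\|^2-\|w'-\phi\|^2\big|\le2\|w-w'\|$.
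\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Let $f=\sqrt{F(\theta,\cdot)}$ and $f'=\sqrt{F(\theta',\cdot)}$, and assume $\|f\|_\DD\ge\|f'\|_\DD$ by symmetry. Put $A(f)=\E_z[f^2(\phi-w)]$. Then $e(\theta,w)=\|A(f)\|/\|f\|_\DD$ and $\|A(f)\|\le\|f\|_\DD^2$, and likewise for $f'$. By Cauchy--Schwarz, $\|A(f)-A(f')\|\le2\|f\|_\DD\|f-f'\|_\DD$. If $\|f'\|_\DD>0$, then
\[
|e(\theta,w)-e(\theta',w)|\le\frac{\|A(f)-A(f')\|}{\|f\|_\DD}+\|f'\|_\DD^2\Big(\frac1{\|f'\|_\DD}-\frac1{\|f\|_\DD}\Big)\le3\|f-f'\|_\DD .
\]
If $\|f'\|_\DD=0$, the left side is at most $\|f\|_\DD=\|f-f'\|_\DD$. Since $\|f-f'\|_\DD\le\sqrt b\|\theta-\theta'\|$, part (a) follows.

Now fix $\theta$ and take $w=\pi(\theta)$. The bias-variance decomposition gives, for every $\theta'$,
\[
V(\theta')=\E_z\big[F(\theta',z)\|w-\phi(z)\|^2\big]-e(\theta',w)^2 .
\]
The first term has gradient $\E_zG(\theta',w,z)$ by bounded convergence. Since $e(\theta,w)=0$, part (a) gives $e(\theta',w)^2\le9b\|\theta'-\theta\|^2$. So $V$ is differentiable at $\theta$ with the stated gradient. Part (c) now follows from \eqref{eq:Gw}. Finally, still with $w=\pi(\theta)$,
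\[
\|\nabla V(\theta)-\nabla V(\theta')\|\le b\|\theta-\theta'\|+\|\E_zG(\theta',w,z)-\nabla V(\theta')\|
\le b\|\theta-\theta'\|+4\sqrt b\,e(\theta',w)\le13b\|\theta-\theta'\| .\qedhere
\]
\end{proof}

\section{Precise Statement and Proofs of the Upper Bounds}\label{app:main}

\begin{theorem}[Precise statement of Theorem~\ref{thm:main}]\label{thm:precise}
Consider any instance of \eqref{eq:P} whose loss satisfies Assumption~\ref{ass}(a). Put
\[
\bar\Delta=\Delta+\Lambda,\qquad\bar\sigma=\sigma+\Lambda\sqrt b,\qquad\bar\beta=\beta+\Lambda b .
\]
Let $\eps>0$, let $B\ge1$ be any batch size, and put $\eps_0=10^{-4}\eps$. Take $M=\lceil\bar\sigma^2/\eps_0^2\rceil$ in streaming mode and $M=N$ in refresh mode. Set
\[
\eta=\frac{\eps_0}{\bar\beta}\min\Big\{1,\frac B{\sqrt M}\Big\},\qquad
\gamma=\frac{\eps_0}{\Lambda\sqrt b},\qquad
T=\Big\lceil\frac{\bar\Delta}{\eta\eps_0}\Big\rceil .
\]
Then the output of Algorithm~\ref{alg} satisfies $\E\|\nabla\Phi(\hat\theta)\|\le\eps$. The number of evaluations is at most
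\[
M+3BT=O\Big(M+B+\frac{\bar\Delta\bar\beta}{\eps^2}\max\{B,\sqrt M\}\Big),
\]
with an absolute implied constant. For $B\le\sqrt M$, the leading term as $\eps\to0$ is $\bar\Delta\bar\beta\bar\sigma\eps^{-3}$ in streaming mode and $\bar\Delta\bar\beta\sqrt N\eps^{-2}$ in refresh mode.
\end{theorem}

Since $n\le M/B+1$ and $\bar\beta\ge\Lambda b$, these parameters satisfy
\begin{equation}\label{eq:par}
\bar\beta\eta\le\eps_0,\qquad\delta\le\gamma,\qquad n\bar\beta^2\eta^2/B\le2\eps_0^2,\qquad n\delta^2/B\le2\gamma^2 .
\end{equation}
In streaming mode, $\bar\sigma\ge\Lambda\sqrt b$ also gives
\begin{equation}\label{eq:par2}
\bar\sigma^2/M\le\eps_0^2,\qquad1/M\le\gamma^2,\qquad\delta/B\le\gamma/\sqrt M\le\gamma^2 .
\end{equation}
The \emph{past} at time $\tau$ means the batches of iterations $0,\dots,\tau-1$. It determines $\theta_i$ and $w_{i,j}$ for all $i\le\tau$. We will twice use the following inequality, valid for all vectors $h$ and $\hat h$:
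\begin{equation}\label{eq:unit}
\langle h,\unit(\hat h)\rangle\ge\|\hat h\|-\|h-\hat h\|\ge\|h\|-2\|h-\hat h\| .
\end{equation}

In the next two lemmas we fix a cell and drop its index. Let $q_t,u_t,\pi_t$ be the values of $q,u,\pi$ at $\theta_t$, and define
\[
e_t=e(\theta_t,w_t),\qquad
\xi_t=\frac{|\hat q_t-q_t|+\|\hat u_t-u_t\|}{\sqrt{q_t}},\qquad
\omega_t=\frac{\sqrt{q_t}}{\sqrt{\hat q_t}+\gamma},
\]
with $\xi_t=0$ if $q_t=0$. Note that $q_t$ is random and depends on the samples used in $\hat q_t$.

\begin{lemma}[Self-normalized error of the estimator]\label{lem:est}
For every $t$ we have $\hat q_t\ge0$, $\E\xi_t^2\le(9\gamma)^2$ and $\E\omega_t^2\le10^2$.
\end{lemma}
\begin{proof}
Fix $t$, and write $K_\tau=K_{t,\tau}$ and $f_\tau=\sqrt{F(\theta_\tau,\cdot)}$. By Lemma~\ref{lem:basic}, $f_\tau-(f_{\tau-1}-\delta)\in[0,2\delta]$. The positive part is nondecreasing and $1$-Lipschitz, so $0\le\sqrt{K_\tau}-\sqrt{K_{\tau-1}}\le2\delta$ for $t_0<\tau\le t$. Hence, for every $z$,
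\begin{equation}\label{eq:incr}
0\le K_\tau-K_{\tau-1}\le4\delta\sqrt{K_\tau}\qquad(t_0<\tau\le t).
\end{equation}
Since also $K_{t_0}\ge0$, we get $\hat q_t\ge0$.

Let $\psi$ be either the constant $1$ or the function $2\phi$, so that $\|\psi\|\le1$. For $\iota>0$, define
\[
Z_\tau=\sum_{i=t_0}^\tau(\hE_i-\E_z)\big[(K_i-K_{i-1})\psi\big],\qquad U_\tau=\iota+\E_zK_\tau .
\]
By telescoping, $Z_t$ equals $\hat q_t-q_t$ or $2(\hat u_t-u_t)$. Also $U_t=\iota+q_t$.

Let $\tau>t_0$. The past at time $\tau$ determines $Z_{\tau-1}$, $K_{\tau-1}$, $K_\tau$ and $U_\tau$. Given the past, $Z_\tau-Z_{\tau-1}$ has mean zero, and by \eqref{eq:incr} its second moment is at most $16\delta^2U_\tau/B$. Moreover, $U_\tau\ge U_{\tau-1}$ by \eqref{eq:incr}. Therefore
\[
\E\frac{\|Z_\tau\|^2}{U_\tau}\le\E\frac{\|Z_{\tau-1}\|^2}{U_\tau}+\frac{16\delta^2}B\le\E\frac{\|Z_{\tau-1}\|^2}{U_{\tau-1}}+\frac{16\delta^2}B .
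\]
If $(t-\tau)\delta\ge1$, then $K_\tau=K_{\tau-1}=0$ and the last term can be omitted.

In streaming mode, $K_0^2\le K_0$ gives $\E[\|Z_0\|^2/U_0]\le1/M$, and at most $1+1/\delta$ later indices contribute. By \eqref{eq:par} and \eqref{eq:par2},
\[
\E\big[\|Z_t\|^2/U_t\big]\le1/M+16(\delta^2+\delta)/B\le33\gamma^2 .
\]
In refresh mode, $Z_{t_0}=0$ and $t-t_0<n$, so the same expectation is at most $16n\delta^2/B\le32\gamma^2$. Let $\iota\downarrow0$ and apply monotone convergence. Minkowski's inequality then gives $(\E\xi_t^2)^{1/2}\le\frac32\sqrt{33}\,\gamma\le9\gamma$.

Finally, if $q_t>0$ then
\begin{equation}\label{eq:root}
\big|\sqrt{\hat q_t}-\sqrt{q_t}\big|\le|\hat q_t-q_t|/\sqrt{q_t}\le\xi_t .
\end{equation}
Thus $\omega_t\le1+\xi_t/\gamma$, which also holds if $q_t=0$. The bound on $\omega_t$ follows.
\end{proof}

\begin{lemma}[Dual tracking]\label{lem:dual}
$\displaystyle\frac1T\sum_{t<T}\E e_t\le\frac1{6\delta T}+1042\gamma$.
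\end{lemma}
\begin{proof}
Let $\alpha=6\delta$ and $e_t^+=e(\theta_t,w_{t+1})$. We claim that, on every sample path,
\begin{equation}\label{eq:three}
e_t^+\le e_t+\alpha\omega_t,\qquad
(e_t^+)^2\le e_t^2-2\alpha\omega_t(e_t-2\xi_t)+\alpha^2\omega_t^2,\qquad
\omega_te_t\ge e_t-\xi_t-\gamma .
\end{equation}
These are trivial if $q_t=0$, so assume $q_t>0$. The projection is nonexpansive, so
\begin{equation}\label{eq:move}
\sqrt{q_t}\,\|w_{t+1}-w_t\|\le\alpha\omega_t .
\end{equation}
This gives the first inequality. For the second, let $h=u_t-q_tw_t=q_t(\pi_t-w_t)$ and $\hat h=\hat u_t-\hat q_tw_t$. Then $\|h\|=\sqrt{q_t}\,e_t$ and $\|h-\hat h\|\le\sqrt{q_t}\,\xi_t$. Since $\pi_t\in\WW$, nonexpansiveness gives
\[
(e_t^+)^2\le e_t^2-\frac{2\alpha}{\sqrt{\hat q_t}+\gamma}\langle h,\unit(\hat h)\rangle+\alpha^2\omega_t^2,
\]
and we apply \eqref{eq:unit}. For the third, \eqref{eq:root} gives $\omega_t\ge\sqrt{q_t}/(\sqrt{q_t}+\xi_t+\gamma)$. Hence $1-\omega_t\le(\xi_t+\gamma)/\sqrt{q_t}$, and we use $0\le e_t\le\sqrt{q_t}$.

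By Proposition~\ref{prop:smooth}(a), $e_{t+1}\le e_t^++\alpha/2$. Squaring and inserting \eqref{eq:three} yields
\begin{align*}
e_{t+1}^2&\le e_t^2-2\alpha\omega_te_t+\alpha e_t+4\alpha\omega_t\xi_t+\alpha^2(\omega_t+\tfrac12)^2\\
&\le e_t^2-\alpha e_t+\alpha\big[2\xi_t+2\gamma+4\omega_t\xi_t+\alpha(\omega_t+\tfrac12)^2\big].
\end{align*}
By Lemma~\ref{lem:est}, Cauchy--Schwarz and $\alpha\le6\gamma$, the bracket has expectation at most $(18+2+360+6\cdot10.5^2)\gamma\le1042\gamma$. Sum over $t$, divide by $\alpha T$, and use $e_0\le1$.
\end{proof}

\begin{lemma}[Primal estimator]\label{lem:primal}
The error $\zeta_t=v_t-\E_zg_t$ satisfies $\E\|\zeta_t\|\le483\eps_0$ for every $t$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:basic} gives $\|g_t-\E_zg_t\|_\DD\le\sigma+2\Lambda\sqrt b\le2\bar\sigma$. To compare $g_t$ with $g_{t-1}$, first change the dual variables at $\theta_{t-1}$ and then change $\theta$. By Lemma~\ref{lem:basic} and \eqref{eq:move},
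\[
\|g_t-g_{t-1}\|_\DD\le\beta\eta+\nu\sum_j\big(24b\eta\,\omega_{t-1,j}+b\eta\big).
\]
Lemma~\ref{lem:est} and Minkowski's inequality give $\E\|g_t-g_{t-1}\|_\DD^2\le(241\bar\beta\eta)^2$.

If $t$ is not an anchor, then
\[
\zeta_t=(1-a)\zeta_{t-1}+(\hE_t-\E_z)\big[ag_t+(1-a)(g_t-g_{t-1})\big].
\]
The last term has mean zero given the past. Hence
\[
\E\|\zeta_t\|^2\le(1-a)\E\|\zeta_{t-1}\|^2+\frac2B\big(4a^2\bar\sigma^2+241^2\bar\beta^2\eta^2\big).
\]
In streaming mode, $a=1/n$, $nB\ge M$ and $\E\|\zeta_0\|^2\le4\bar\sigma^2/M$. Unrolling the recursion and using \eqref{eq:par} and \eqref{eq:par2},
\[
\E\|\zeta_t\|^2\le\frac{4\bar\sigma^2}M+\frac{8\bar\sigma^2}{nB}+2\cdot241^2\,\frac{n\bar\beta^2\eta^2}B\le(12+482^2)\eps_0^2\le(483\eps_0)^2 .
\]
In refresh mode, $a=0$ and $\zeta_{t_0}=0$, so only the third term appears.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:precise}]
By Proposition~\ref{prop:smooth}(b), $\Phi$ is $13\bar\beta$-smooth. Since $0\le V_j\le1$, we have $\Phi(\theta_0)-\inf\Phi\le\bar\Delta$. Smoothness and \eqref{eq:unit} give
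\[
\Phi(\theta_{t+1})\le\Phi(\theta_t)-\eta\|\nabla\Phi(\theta_t)\|+2\eta\|v_t-\nabla\Phi(\theta_t)\|+\tfrac{13}2\bar\beta\eta^2 .
\]
By Proposition~\ref{prop:smooth}(c), $\|v_t-\nabla\Phi(\theta_t)\|\le\|\zeta_t\|+4\nu\sqrt b\sum_je_{t,j}$. Average over $t$ and apply Lemmas~\ref{lem:dual} and~\ref{lem:primal}:
\begin{align*}
\E\|\nabla\Phi(\hat\theta)\|&\le\frac{\bar\Delta}{\eta T}+966\eps_0+8\Lambda\sqrt b\Big(\frac1{6\sqrt b\,\eta T}+1042\gamma\Big)+\frac{13}2\eps_0\\
&\le\Big(1+966+\frac43+8336+\frac{13}2\Big)\eps_0\le\eps .
\end{align*}
An iteration that is not an anchor costs $2B$ evaluations. The anchors cost $M$ in streaming mode and $N\lceil T/n\rceil\le N+BT$ in refresh mode.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pop}}

Since $\tilde p_r\ge p$, the estimated features lie in $\WW$. Given the preliminary samples, they define an instance $\widetilde\Phi=\LL-\nu\sum_j\widetilde V_j$ of \eqref{eq:P} with the same $\Lambda$. Theorem~\ref{thm:precise} gives $\E\|\nabla\widetilde\Phi(\hat\theta)\|\le\eps/2$.

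It remains to compare the two gradients uniformly in $\theta$. If $q_j(\theta)=0$, then $\nabla V_j=\nabla\widetilde V_j=0$ by Lemma~\ref{lem:basic}. Otherwise, let $\rho_{jr}=\mathbb P(S=r\mid\hy=j)$. By Proposition~\ref{prop:smooth}(b),
\[
\nabla\widetilde V_j=\frac14\,\E_z\Big[\nabla\FF_j\sum_r\frac p{\tilde p_r}\big(\rho_{jr}-\ind\{s=r\}\big)^2\Big],
\]
and $\nabla V_j$ is the same expression with $p_S(r)$ in place of $\tilde p_r$. We have $\|\nabla\FF_j\|\le2\sqrt b$ and $\sum_r(\rho_{jr}-\ind\{s=r\})^2\le2$. Also $|p/\tilde p_r-p/p_S(r)|\le|\hat p_r-p_S(r)|/p_S(r)$. Therefore
\[
\E\sup_\theta\|\nabla\widetilde\Phi(\theta)-\nabla\Phi(\theta)\|
\le\Lambda\sqrt b\;\E\max_r\frac{|\hat p_r-p_S(r)|}{p_S(r)}
\le\Lambda\sqrt b\Big(\sum_r\frac1{n_0\,p_S(r)}\Big)^{1/2}\le\frac\eps2 .
\]
The procedure draws at most $n_0+M+BT$ samples and never evaluates a sample after the iteration in which it was drawn.\qed

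\section{Proof of the Lower Bound}\label{app:lower}

We prove Theorem~\ref{thm:lower}. The chain structure, the bounded radial map and the gating of noise come from \citet{carmon} and \citet{arjevani}. Spreading each hidden direction over all components is due to \citet{peng}, who obtained the $\sqrt N\eps^{-2}$ lower bound for individually smooth finite sums. \citet{wu} use orthonormal frames and replication as we do. Here the components must in addition be probabilities, and they enter the objective only through ERMI. The auxiliary notation in this section is local to it.

Replacing $(\ell,\FF)$ by $(\lambda\ell(\sqrt b\,\cdot),\FF(\sqrt b\,\cdot))$ turns an instance with $\lambda=b=1$ into a general one and multiplies gradients by $\lambda\sqrt b$. So we assume $\lambda=b=1$.

\paragraph{The chain.}
Let $n,H,d_0$ be positive integers and let $\rho=n^{-1/2}$. Split $\R^{nd_0}$ into orthogonal subspaces $E_1,\dots,E_n$ of dimension $d_0$. For $l\in[H]$ and $a\in[n]$, let $v_{l,a}$ be independent uniform unit vectors in $E_a$. Then $u_l=\rho\sum_av_{l,a}$ is a unit vector.

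Let $\psi(x)=x/\sqrt{1+\|x\|^2}$. Its first two derivatives are bounded by absolute constants in every dimension. Fix a nondecreasing $C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. For $x=(x_1,\dots,x_H)\in(\R^{nd_0})^H$, define
\[
c_l=\langle u_l,\psi(x_l)\rangle,\quad c_{l,a}=\langle v_{l,a},\psi(x_l)\rangle,\quad
\Gamma_0=1,\quad\Gamma_l=\Gamma(c_l),\quad\chi_l=\Gamma_{l-1}\prod_{i=l}^H(1-\Gamma_i),
\]
\[
\bar h(x)=-\rho\sum_{l=1}^H\Gamma_{l-1}(1+c_l),\qquad
h_a(x)=\bar h(x)-\sum_{l=1}^H\chi_l\,(c_{l,a}-\rho c_l).
\]
Since $\frac1n\sum_ac_{l,a}=\rho c_l$, the average of the $h_a$ is $\bar h$.

\begin{lemma}\label{lem:chain}
We have $|h_a|\le2\rho H+2$, and $h_a$ is $C_0$-smooth for an absolute constant $C_0\ge32$.
\end{lemma}
\begin{proof}
Consider independent trials $0,\dots,H$ with success probabilities $\Gamma_0,\dots,\Gamma_H$. Then $\chi_l$ is the probability that the last success is trial $l-1$. So $\sum_l\chi_l\le1$, which gives the first claim.

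Let dots denote derivatives along a unit direction whose blocks have norms $t_1,\dots,t_H$, and put $t_0=0$. The functions $c_l,c_{l,a},\Gamma_l$ have first derivatives $O(t_l)$ and second derivatives $O(t_l^2)$. Hence $\ddot{\bar h}=O(\sum_l(t_{l-1}+t_l)^2)=O(1)$. By the product rule, it remains to show that $\sum_l|\dot\chi_l|$ and $\sum_l|\ddot\chi_l|$ are $O(1)$. Equivalently, we must bound $\dot Q$ and $\ddot Q$ for $Q=\sum_l\pm\chi_l$, with arbitrary fixed signs.

The function $Q$ is multilinear in $\Gamma_1,\dots,\Gamma_H$. The outcome of trial $i$ affects the position of the last success only if all later trials fail. So, for $i<j$,
\[
|\partial_iQ|\le2P_i,\quad|\partial_i\partial_jQ|\le4P_{ij},\qquad\text{where}\quad
P_i=\prod_{i'>i}(1-\Gamma_{i'}),\quad P_{ij}=\prod_{i'>i,\ i'\ne j}(1-\Gamma_{i'}).
\]
We have $\sum_i\Gamma_iP_i\le1$ and $\sum_{i<j}\Gamma_i\Gamma_jP_{ij}\le1$. Indeed, the summands are the probabilities that the last success is $i$, and that the last two successes are $i$ and $j$. Glaeser's inequality for $\Gamma$ gives $\dot\Gamma_i=O(t_i\sqrt{\Gamma_i})$. By Cauchy--Schwarz and $P_i,P_{ij}\le1$,
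\[
\dot Q=O\Big(\sum_it_i\sqrt{\Gamma_i}\,P_i\Big)=O(1),\qquad
\ddot Q=O\Big(\sum_it_i^2+\sum_{i<j}t_it_j\sqrt{\Gamma_i\Gamma_j}\,P_{ij}\Big)=O(1).\qedhere
\]
\end{proof}

\paragraph{The instance.}
Put $\eps'=256C_0\eps$, and take the constant $c$ small enough that $\eps'\le1$. Set
\[
n=\min\{\lfloor N/2\rfloor,\lfloor(\eps')^{-2}\rfloor\},\quad R=\eps'\sqrt n\le1,\quad
H=\lfloor1/(\rho R^2)\rfloor\ge1,\quad L=\lceil n/64\rceil,\quad d_0=256H^2L .
\]
Write $x=\theta/R$. Group $1$ contains $\lfloor N/(2n)\rfloor$ examples of each type $a\in[n]$, so its proportion $p_1$ lies in $[1/4,1/2]$. The remaining examples form group $2$, with proportion $p_2$. Let $\FF_2=1-\FF_1$ and
\[
\FF_1=\frac58+\frac{R^2}{C_0}h_a(x)\ \text{ on type }a,\qquad\FF_1=\frac14\ \text{ on group }2,\qquad
\ell(\theta)=8\eps R\sum_{l=1}^H\sqrt{1+\|x_l\|^2}.
\]
By Lemma~\ref{lem:chain}, $\FF_1$ is $1$-smooth and $R^2|h_a|\le4$. So $\FF_1\in[1/2,3/4]$ on group $1$. The loss is convex and minimized at $0$. Its smoothness constant is $8\eps/R\le1$, and its Lipschitz constant is $8\eps\sqrt H\le1$. Thus the instance has all the stated properties.

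\begin{lemma}\label{lem:large}
If $c_H<1/2$, then $\|\nabla\Phi(\theta)\|\ge2\eps$.
\end{lemma}
\begin{proof}
Let $f=5/8+R^2\bar h/C_0\in[1/2,3/4]$ be the mean of $\FF_1$ on group $1$, and let $q=p_1f+p_2/4$. For two binary variables, ERMI is the squared correlation:
\[
D_R=\varphi(f):=\frac{p_1p_2(f-1/4)^2}{q(1-q)} .
\]
Since $q\ge p_1(f-1/4)$, we have $\varphi'/\varphi\ge2/(f-1/4)-p_1/q\ge1/(f-1/4)$. Hence $\varphi'\ge4p_1p_2(f-1/4)\ge1/8$.

Let $l$ be the first index with $c_l<1/2$. Then $\Gamma_{l-1}=1$, and so $\partial\bar h/\partial c_l\le-\rho$. Write $\psi=\psi(x_l)$ and $\varsigma=(1+\|x_l\|^2)^{-1/2}$. Then $\|\psi\|^2=1-\varsigma^2$ and $\nabla_{x_l}c_l=\varsigma(u_l-c_l\psi)$. Since $R\rho/C_0=256\eps$, the $l$th block of $\nabla\Phi$ equals $8\eps g$, where
\[
g=\psi-A\varsigma(u_l-c_l\psi)\qquad\text{for some }A\ge4 .
\]
Expanding the inner product gives
\[
\langle g,\psi-u_l\rangle=1-\varsigma^2-c_l+A\varsigma(1-c_l^2-c_l\varsigma^2).
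\]
If $0\le c_l<1/2$, this is at least $1/2-\varsigma^2+\varsigma\ge1/2$. If $c_l<0$, then $1-c_l^2\ge\varsigma^2$ shows that it is at least $1-\varsigma^2+4\varsigma^3\ge1/2$. As $\|\psi-u_l\|\le2$, we conclude that $\|g\|\ge1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $HL\ge\sqrt n/(128(\eps')^2)$ and $n\ge\min\{N/3,(\eps')^{-2}/2\}$. So, for small enough $c$, the algorithm makes fewer than $HL$ queries. Count its output as one more query, and divide the queries into consecutive phases $1,\dots,H$ of at most $L$ queries each, filling each phase before starting the next.

Let $h_a^{(l)}$ be obtained from $h_a$ by replacing $\Gamma_l,\dots,\Gamma_H$ with zero. In $h_a^{(l)}$, the summands with index above $l$ vanish, and the two summands with index $l$ add up to $-\Gamma_{l-1}(\rho+c_{l,a})$. So $h_a^{(l)}$ involves only $v_{l,a}$ and the vectors $v_{i,a'}$ with $i<l$. Consider the simulated run in which a query to an example of type $a$ in phase $l$ is answered using $h_a^{(l)}$. The loss and the examples of group $2$ involve no random vectors.

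In the simulated run, fix a query in phase $l$ and an index $i\ge l$. Let $I$ be the set of types $a$ for which $v_{i,a}$ was used in an earlier answer. Then $|I|\le L-1\le n/64$. Condition on the algorithm's random seed and on all vectors used so far. This fixes $I$ and the query point, and the unused vectors remain independent and uniform. At the query point,
\[
c_i=\rho\sum_{a\in I}c_{i,a}+\rho\sum_{a\notin I}c_{i,a}.
\]
By orthonormality, the first term is at most $\rho\sqrt{|I|}\le1/8$. The second has conditional mean zero and variance at most $1/d_0$. Chebyshev's inequality gives $\mathbb P(c_i\ge1/4)\le64/d_0$.

There are at most $H^2L$ pairs of a query and an index. So, with probability at least $3/4$, every query in every phase $l$ has $c_i<1/4$ for all $i\ge l$. On this event, $h_a^{(l)}=h_a$ in a neighborhood of each query point of phase $l$. By induction on the queries, the simulated and true runs then coincide. In particular, the output has $c_H<1/4$.

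Lemma~\ref{lem:large} now gives $\E\|\nabla\Phi(\hat\theta)\|\ge3\eps/2$, where the expectation includes the random instance. Some fixed choice of the vectors $v_{l,a}$ therefore satisfies the same bound.
\end{proof}

\section{Proof for Shannon Mutual Information}\label{app:mi}

We prove Corollary~\ref{cor:mi}. For $j\in[m]$, $r\in[k]$ and $\tau\ge0$, consider the cell
\[
F=\FF_j\cdot\big(\ind\{s=r\}+e^{-\tau}\ind\{s\ne r\}\big),\qquad\phi=\ind\{s=r\}-\tfrac12 .
\]
Let $A=\E_z[\FF_j\ind\{s=r\}]$ and $C=\E_z[\FF_j\ind\{s\ne r\}]$. The value of this cell is $V_{jr}^\tau=Ae^{-\tau}C/(A+e^{-\tau}C)$. Substituting $t=e^{-\tau}$ gives
\[
\int_0^\infty V_{jr}^\tau\,d\tau=\int_0^1\frac{AC}{A+tC}\,dt=A\log\frac{A+C}A,
\]
where the right side is $0$ if $A=0$. The sum of these quantities over $j$ and $r$ is the conditional entropy $H(S\mid\hy)$. Hence
\begin{equation}\label{eq:mi}
\LL+\lambda I(\hy;S)=\LL+\lambda H(S)-\lambda\sum_{j,r}\int_0^\infty V_{jr}^\tau\,d\tau .
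\end{equation}

Put $w=A/(A+e^{-\tau}C)$. By Proposition~\ref{prop:smooth}(b),
\[
\nabla V_{jr}^\tau=(1-w)^2\nabla A+e^{-\tau}w^2\nabla C .
\]
Lemma~\ref{lem:basic} and Jensen's inequality give $\|\nabla A\|\le2\sqrt{bA}$ and $\|\nabla C\|\le2\sqrt b$. By the AM--GM inequality, $\sqrt A(1-w)\le e^{-\tau/2}/2$. Also $\partial_\tau w=w(1-w)$. It follows that
\[
\|\nabla V_{jr}^\tau\|\le3\sqrt b\,e^{-\tau/2},\qquad
\|\partial_\tau\nabla V_{jr}^\tau\|=\big\|{-2}w(1-w)^2\nabla A+e^{-\tau}w^2(1-2w)\nabla C\big\|\le4\sqrt b .
\]
The first bound justifies differentiating \eqref{eq:mi} under the integral sign.

Let $R=2+\lambda mk\sqrt b/\eps$, $L=2\log(24R)$ and $Q=\lceil8RL^2\rceil$. Replace each integral in \eqref{eq:mi} by its left Riemann sum over $Q$ equal subintervals of $[0,L]$. Uniformly in $\theta$, this changes the gradient by at most
\[
\lambda mk\sqrt b\,\big(2L^2/Q+6e^{-L/2}\big)\le\eps/2 .
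\]
Up to an additive constant, the resulting function is an instance of \eqref{eq:P} with $mkQ$ cells and $\nu=\lambda L/Q$. Thus $\Lambda=\lambda mkL=O(\log(1/\eps))$. Theorem~\ref{thm:precise} with accuracy $\eps/2$ and $B=1$ gives both bounds. The number of cells increases the scalar bookkeeping. It does not increase the number of evaluations, because every $F$ is a known multiple of some $\FF_j$.\qed

\end{document}
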